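# BFGS under Strong Self-Concordance: Square-Root Dependence on the Initial Gap and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how the global complexity of BFGS on strongly self-concordant functions depends on the scaled initial gap $\Delta=M^2(f(x_0)-f(x_*))$. Jin and Mokhtari proved an affine-invariant rate $(C/t)^t$ for BFGS with Armijo–Wolfe steps, where $C$ grows at least like $\Delta^3$. For the same method and assumptions, we replace $\Delta^3$ by $\sqrt\Delta\log^2\Delta$ and remove the factor $\Delta$ that multiplies the error of the initial matrix. We then construct smooth functions of four variables on which BFGS accepts every unit step and needs $\Omega(\sqrt\Delta/\log\Delta)$ iterations to halve the gap. Hence the exponent $1/2$ is optimal.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),$$
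where $f$ is strictly convex and strongly self-concordant with parameter $M$. The algorithm is classical BFGS with an inexact line search and no restarts. Our question is how long it takes to reach its fast regime from a distant starting point. The affine-invariant measure of this distance is $\Delta=M^2(f(x_0)-f(x_*))$.

**Classic asymptotic guarantees.** Superlinear convergence of BFGS goes back to [BDM73]. Global convergence with inexact line searches was obtained from trace and determinant estimates in [Pow76, BN89]. These works do not say when the superlinear regime begins.

**Non-asymptotic guarantees.** Explicit local rates appear in [RN21b, JM20]. Global rates were proved for smooth strongly convex functions in [Rod24, JJM24], and for smooth convex functions in [DJYZ26]. In Rodomanov's analysis [Rod24], a large initial gap delays the superlinear regime, and restarts are used to shorten the delay.

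The closest work is that of Jin and Mokhtari [JM25]. Their Theorem 4.3 gives the affine-invariant rate $(C/t)^t$, where $C$ is at least a constant multiple of
$$\Psi(\tilde B_0)+(1+D_0)\Psi(\bar B_0)+D_0(1+D_0)^2,\qquad D_0\asymp\sqrt\Delta+\Delta. \tag{1}$$
The two $\Psi$ terms, defined in Section 2.2, measure the error of the initial matrix. The recent extension to equality constraints [JY27, Theorem 3.13] has the same cubic dependence on $D_0$.

**Contributions.**

- We prove the rate $(C/t)^t$ for every $x_0$ and every $B_0\succ0$, with
$$C=O\Big(\Psi(\tilde B_0)+\Psi(\bar B_0)+\sqrt\Delta\,\big(1+\log^2(1+\Delta)\big)\Big).$$
Up to a constant factor, this never exceeds (1). Theorem 4.1 gives a finer dependence on $B_0$.
- For arbitrary Armijo–Wolfe steps, we prove a linear rate with the same improved onset and the optimal limiting factor.
- We prove a lower bound of order $\sqrt\Delta/\log\Delta$ in dimension four, for all admissible line search parameters.

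The upper bound uses an identity of Xie [Xie26, Lemma 2] for the distance to the minimizer in the $B_t$-norm. Xie applied it to prove convergence on nonsmooth functions. Our local analysis follows Rodomanov and Nesterov [RN21b] in pairing a log-determinant potential with a gradient norm that depends on $B_t$. Building examples from self-similar BFGS orbits is an established technique [Dai02, Xie26].

**Notation.** The Euclidean norm is $\|\cdot\|$. We write $\|u\|_A^2=u^\top Au$ and $\|u\|_x=\|u\|_{\nabla^2f(x)}$. Unless stated otherwise, $c$ and the constants in $O(\cdot)$ depend only on the line search parameters, and they may change between occurrences.

## 2 Background and Preliminaries

With $g_t=\nabla f(x_t)$, BFGS computes
$$d_t=-B_t^{-1}g_t,\qquad s_t=\eta_td_t,\qquad x_{t+1}=x_t+s_t,\qquad y_t=g_{t+1}-g_t,$$
$$B_{t+1}=B_t-\frac{B_ts_ts_t^\top B_t}{s_t^\top B_ts_t}+\frac{y_ty_t^\top}{s_t^\top y_t}. \tag{2}$$
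The step size satisfies the Armijo–Wolfe conditions
$$f(x_{t+1})\le f(x_t)+\alpha g_t^\top s_t,\qquad g_{t+1}^\top s_t\ge\beta g_t^\top s_t, \tag{3}$$
where $0<\alpha<1/2$ and $\alpha<\beta<1$. The matrices remain positive definite, and
$$\det B_{t+1}/\det B_t=s_t^\top y_t/s_t^\top B_ts_t. \tag{4}$$

The line search follows the *unit-step rule* if it takes $\eta_t=1$ whenever this value satisfies (3). The superlinear result of [JM25] also uses this rule. If some iterate is optimal, the method stops and all later errors are zero.

### 2.1 Assumptions

We work under the assumption of [JM25].

**Assumption 2.1.** The function $f$ is twice differentiable, has positive definite Hessians, and has a minimizer $x_*$. For all $x,y,z\in\mathbb R^d$,
$$\nabla^2f(x)-\nabla^2f(y)\preceq M\|x-y\|_z\,\nabla^2f(y). \tag{5}$$

The original definition in [RN21a] is more restrictive, since it requires (5) with the last Hessian taken at an arbitrary fourth point. Our upper bounds cover that subclass. Our lower bound concerns (5).

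### 2.2 Definitions

Put
$$C_t=f(x_t)-f(x_*),\qquad \Delta=M^2C_0,\qquad \ell=\log(1+\Delta),\qquad \kappa_t=1+M\sqrt{8C_t}.$$
As in [JM25], let $\omega(u)=u-\log(1+u)$, $D_0=2\omega^{-1}(\Delta/4)$, and
$$\tilde B_0=\nabla^2f(x_*)^{-1/2}B_0\nabla^2f(x_*)^{-1/2},\qquad \bar B_0=\frac{\tilde B_0}{1+D_0},\qquad \Psi(A)=\operatorname{Tr}A-d-\log\det A.$$

Our potential is twice the S-divergence [Sra16] between $A$ and $I$:
$$\mathcal S(A)=2\log\det\frac{I+A}{2}-\log\det A=\log\det(I+A)+\log\det(I+A^{-1})-d\log4.$$
Each eigenvalue $b$ contributes $\log\frac{(1+b)^2}{4b}\ge0$. Thus $\mathcal S$ grows only logarithmically with large eigenvalues.

Let $\Lambda_0$ be the least number such that $B_0\preceq\Lambda_0\nabla^2f(x)$ whenever $f(x)\le f(x_0)$. Lemma B.1 gives $\Lambda_0\le\kappa_0\lambda_{\max}(\tilde B_0)$. Our rates are governed by the affine-invariant quantity
$$\Gamma=\mathcal S(\tilde B_0)+\big(d+\sqrt{\Lambda_0}\big)\ell+\sqrt\Delta\,(1+\ell^2). \tag{6}$$

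## 3 Global Linear Convergence Rates

The results of this section allow any steps satisfying (3), any $x_0$, and any $B_0\succ0$. We first bound the length of the initial phase.

**Theorem 3.1.** Suppose Assumption 2.1 holds. Let $\delta=32/(\alpha(1-\beta))$, and for an integer $K\ge1$ put
$$T_K=2\mathcal S(\tilde B_0)+2d\log(4\kappa_0)+2K\sqrt{\delta\Lambda_0}+\delta K^2\kappa_0.$$
Then $C_t\le2^{-K}C_0$ for all $t\ge T_K$.

Two facts produce the square root. First, all Hessians on the initial sublevel set agree within the factor $\kappa_0=1+\sqrt{8\Delta}$, whereas [JM25] uses $1+D_0$. Second, a trace argument loses such a factor twice, once for smoothness and once for gradient dominance. Testing $B_t$ only along $x_t-x_*$ loses it once.

**Theorem 3.2.** Suppose Assumption 2.1 holds, and let $\vartheta_0=\max\{\beta,1-2\alpha\}$. For all $t\ge1$,
$$\frac{f(x_t)-f(x_*)}{f(x_0)-f(x_*)}\le\left(\vartheta_0+c\sqrt{\frac{1+\Gamma}{t}}\right)^{2t}.$$

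A linear rate independent of the problem therefore holds after $O(1+\Gamma)$ iterations. In [JM25, Theorem 3.3], the corresponding threshold is cubic in $D_0$.

The limiting factor $\vartheta_0^2$ cannot be lowered. For $f(x)=x^2/2$ and $B_0=1$, both constant step sizes $1-\beta$ and $2(1-\alpha)$ satisfy (3), and one of them attains this factor.

## 4 Global Superlinear Convergence Rates

During the initial phase, our bound on the trace of the normalized matrix grows by $\kappa_0$ per step. A local analysis based on $\Psi$ would pay for all of this growth, which would cost at least order $\Delta$. The potential $\mathcal S$ pays only for its logarithm, and this gives the main result.

**Theorem 4.1.** Suppose Assumption 2.1 holds, and the steps satisfy (3) and the unit-step rule. For every $x_0\in\mathbb R^d$, every $B_0\succ0$, and all $t\ge1$,
$$\frac{f(x_t)-f(x_*)}{f(x_0)-f(x_*)}\le\left(\frac{c\,\Gamma}{t}\right)^t,$$
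where $c$ depends only on $\alpha$ and $\beta$.

The next statement compares $\Gamma$ with (1).

**Proposition 4.2.** With an absolute implied constant,
$$\Gamma=O\big(\Psi(\tilde B_0)+\Psi(\bar B_0)+\sqrt\Delta\,(1+\ell^2)\big).$$

For two standard initializations the bound simplifies.

**Corollary 4.3.** If $B_0=\nabla^2f(x_0)$, then $\Gamma=O(d\ell+\sqrt\Delta(1+\ell^2))$. If $B_0=aI$ with $0<a\le\lambda_{\min}(\nabla^2f(x_*))$, then
$$\Gamma=O\big(\log\det(\nabla^2f(x_*)/a)+d\ell+\sqrt\Delta(1+\ell^2)\big).$$

## 5 Complexity Analysis

**Iteration complexity.** By Theorem 4.1, the relative error is at most $e^{-L}$ once $t\log(t/(c\Gamma))\ge L$. This takes
$$O\left(1+\Gamma+\frac{L}{\log(2+L/\Gamma)}\right)$$
iterations.

**Lower bound.** The term $\sqrt\Delta$ is necessary up to logarithms, even in fixed dimension and for constant accuracy.

**Theorem 5.1.** Fix $0<\alpha<1/2$ and $\alpha<\beta<1$. There is $c>0$ such that the following holds for every sufficiently large $\Delta$. There exist $f\in C^\infty(\mathbb R^4)$ satisfying Assumption 2.1 with some $M$, a point $x_0$ with $M^2C_0=\Delta$, and $B_0\succ0$ such that:

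1. $\Psi(\tilde B_0)+\Psi(\bar B_0)+\sqrt{\Lambda_0}\le\Delta^{3/8}$.
2. For all $t\le c\sqrt\Delta/\log\Delta$, BFGS with the unit-step rule takes $\eta_t=1$ and has $C_t\ge C_0/2$.

On these instances, any valid rate $(C/t)^t$ has $C=\Omega(\sqrt\Delta/\log\Delta)$, while the terms involving $d$ and $B_0$ are polynomially smaller. So the last term of (6), or of Proposition 4.2, cannot be replaced by $\Delta^p$ with $p<1/2$.

In the construction, the iterates zigzag across a thin curved ridge. They go once around a closed curve every $\Theta(1/\epsilon)$ steps, while the objective drops by only $\Theta(\epsilon^2)$ per step. The function has $M=O(\epsilon^{-2}\log(1/\epsilon))$ and an initial gap of order one.

## 6 Conclusions

Under Assumption 2.1, the optimal exponent of the initial gap in the global rate of BFGS is $1/2$. A factor $\log^3\Delta$ remains between the upper and lower bounds. Our upper bounds count iterations, and we have not analyzed the number of line search trials. The lower bound uses a specially chosen $B_0$. We do not know whether it persists for $B_0=\nabla^2f(x_0)$, or under the four-point definition of [RN21a].

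# Appendix

## A Notations

In Appendices B and C, we rescale $f$ and change coordinates so that $M=1$ and $\nabla^2f(x_*)=I$. The method is covariant under both operations. Then $C_0=\Delta$ and $B_0=\tilde B_0$.

Condition (5) makes the Hessian continuous. Put
$$u_t=x_t-x_*,\qquad \gamma_t=g_t^\top B_t^{-1}g_t,\qquad r_t=\kappa_t-1=\sqrt{8C_t},\qquad J_t=\int_0^1\nabla^2f(x_t+\tau s_t)\,d\tau.$$
Since $y_t=J_ts_t$, Cauchy–Schwarz gives
$$y_ty_t^\top/s_t^\top y_t\preceq J_t. \tag{7}$$
We set $\vartheta=0$ under the unit-step rule, and $\vartheta=\vartheta_0$ otherwise.

## B Lemmas and Propositions

**Lemma B.1.** If $f(x),f(x')\le f(x_t)$, then $\nabla^2f(x)\preceq\kappa_t\nabla^2f(x')$. In particular, $\kappa_t^{-1}I\preceq J_t\preceq\kappa_tI$. Moreover, for all $i$ and $t$,
$$u_t^\top J_iu_t\le2\kappa_0C_t,\qquad u_t^\top B_0u_t\le2\Lambda_0C_t,\qquad \kappa_t^{-3}\|g_t\|^2\le2C_t\le\kappa_t^3\|g_t\|^2. \tag{8}$$

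*Proof.* By the mean value theorem for second differences, some $z\in[x,x']$ satisfies
$$\tfrac14\|x-x'\|_z^2=f(x)+f(x')-2f\big(\tfrac{x+x'}2\big)\le2C_t.$$
Using this $z$ in (5) proves the first claim. The sublevel set is convex, so the bound on $J_t$ follows.

Taylor's theorem gives $2C_t=\|u_t\|_{z'}^2$ for some $z'\in[x_*,x_t]$. This yields the first two bounds in (8). For the third, note that both $2C_t/\|u_t\|^2$ and $\|g_t\|/\|u_t\|$ lie in $[\kappa_t^{-1},\kappa_t]$. ∎

**Lemma B.2** ([Xie26, Lemma 2]). The numbers $V_t=u_t^\top B_tu_t$ satisfy
$$V_{t+1}=V_t-\frac{(g_t^\top u_t)^2}{\gamma_t}+\frac{(y_t^\top u_{t+1})^2}{s_t^\top y_t}.$$

*Proof.* The first two terms of (2) form the matrix $B_t-g_tg_t^\top/\gamma_t$, which annihilates $s_t$. Its quadratic form therefore has the same value at $u_t$ and $u_{t+1}$. ∎

**Lemma B.3.** Let $R_t=(I+B_t)^{-1}$ and suppose $r_t\le1$. There is $\zeta_t\ge0$ such that
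$$\mathcal S(B_{t+1})\le\mathcal S(B_t)-\zeta_t^2+3r_t,\qquad \|g_{t+1}\|_{R_{t+1}}\le(\vartheta+c\zeta_t)\,e^{\zeta_t^2}\,\|g_t\|_{R_t}.$$

*Proof.* We mostly drop the index $t$, and mark the next iterate by $+$. Put
$$w=d_t/\|d_t\|,\qquad z=J_tw,\qquad Q=I-R=BR,\qquad \rho=w^\top Bw,\qquad q=w^\top Qw,\qquad \xi=\log\frac{\rho}{4q^2}.$$
Concavity of $b\mapsto b/(1+b)$ gives $q\le\rho/(1+\rho)$. Hence
$$e^\xi\ge\frac{(1+\rho)^2}{4\rho}\ge1,\qquad 1+\rho\le4e^\xi. \tag{9}$$
Set $\zeta=\sqrt{\xi+r}$.

*The potential.* We have $B_+=B-aa^\top+bb^\top$, where $a=Bw/\sqrt\rho$ and $b=z/\sqrt{w^\top z}$. Also $1-a^\top Ra=q/\rho$ and $(w^\top Qz)^2\le q\,z^\top Qz$. The rank-two determinant formula gives
$$\frac{\det(I+B_+)}{\det(I+B)}=(1-a^\top Ra)(1+b^\top Rb)+(a^\top Rb)^2\le\frac q\rho\Big(1+\frac{\|z\|^2}{w^\top z}\Big)\le\frac q\rho(2+r).$$
By (4), $\det B/\det B_+\le\rho(1+r)$. Therefore
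$$\mathcal S(B_+)-\mathcal S(B)\le-\xi+2\log(1+r/2)+\log(1+r)\le-\zeta^2+3r.$$

*The gradient.* Conditions (3) and Lemma B.1 imply
$$\frac{(1-\beta)\rho}{1+r}\le\eta\le2(1-\alpha)(1+r)\rho. \tag{10}$$
Direct calculation gives
$$\|g\|_R^2=\|d_t\|^2(\rho-q),\qquad \|w-Bw\|_R^2=1+\rho-4q=(1-\sqrt\rho)^2+2\sqrt\rho\,(1-e^{-\xi/2}).$$

First suppose $\zeta\le\bar\zeta$, where $\bar\zeta=\bar\zeta(\alpha,\beta)$ is small. By (9), $\rho=1+O(\zeta)$ and $q=\frac12+O(\zeta)$. Since $\|z-w\|\le r$, we also have $\|z-Bw\|_R=O(\zeta)$. Thus $\|a-b\|_R=O(\zeta)$ and $\|a\|_R\le1$, which imply $R_+\preceq(1+O(\zeta))R$. The identity
$$g_+=(1-\eta)g+\eta\|d_t\|(z-Bw)$$
now yields
$$\|g_+\|_{R_+}\le\big(|1-\eta|+O(\zeta)\big)\|g\|_R.$$
By (10), $|1-\eta|\le\vartheta_0+O(\zeta)$.

In this case the unit step is admissible. Indeed, $\|d_t\|\le\|g\|/\rho=O(r)$ by (8). Applying (5) with the norm at $x_*$ shows that the Hessian is $I+O(r)$ on $[x,x+d_t]$. Hence
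$$\frac{f(x+d_t)-f(x)}{g^\top d_t}=\frac12+O(\zeta),\qquad \frac{\nabla f(x+d_t)^\top d_t}{g^\top d_t}=O(\zeta).$$
Both conditions in (3) hold if $\bar\zeta$ is small, so the unit-step rule gives $\eta=1$.

Now suppose $\zeta>\bar\zeta$. We have $I+B_+\succeq I+B-aa^\top\succeq(q/\rho)(I+B)$. Since $\rho/q=2\sqrt\rho\,e^{\xi/2}\le4e^\xi$, it follows that $R_+\preceq4e^\xi R$. By (9), (10), and $\rho-q\ge\rho^2/(1+\rho)$,
$$\|y\|_R\le8\rho\|d_t\|\le8\sqrt{1+\rho}\,\|g\|_R\le16e^{\xi/2}\|g\|_R.$$
So $\|g_+\|_{R_+}\le34e^\xi\|g\|_R$, and the claim holds once $c\ge34/\bar\zeta$. ∎

**Proposition B.4.** There is $\bar r=\bar r(\alpha,\beta)\in(0,1]$ with the following property. If $r_{t_0}\le\bar r$, then some $Y\le c(\mathcal S(B_{t_0})+r_{t_0})$ satisfies
$$\frac{C_{t_0+k}}{C_{t_0}}\le256\,e^{2Y}\Big(\vartheta+c\sqrt{Y/k}\Big)^{2k}\qquad\text{for all }k\ge1. \tag{11}$$

*Proof.* Shift indices so that $t_0=0$, and let $Y_k=\mathcal S(B_0)+3\sum_{i<k}r_i$. Lemma B.3 gives
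$$\mathcal S(B_k)+\sum_{i<k}\zeta_i^2\le Y_k.$$
Since $1+\lambda_{\max}(B_k)\le4e^{\mathcal S(B_k)}$, multiplying the gradient estimates gives
$$\frac{\|g_k\|^2}{\|g_0\|^2}\le4e^{2Y_k}\prod_{i<k}(\vartheta+c\zeta_i)^2\le4e^{2Y_k}\Big(\vartheta+c\sqrt{Y_k/k}\Big)^{2k}.$$
The last step uses the AM–GM and Cauchy–Schwarz inequalities. By (8) and $\kappa_i\le2$, this proves (11) with $Y_k$ in place of $Y$.

It remains to bound $Y_k$ uniformly. Choose $\bar r$ so small that
$$16^{\bar r}e^{4\bar r}\big(\vartheta_0+2c\sqrt{\bar r}\big)\le(1+\vartheta_0)/2.$$
For $k\ge(1+\mathcal S(B_0))/\bar r$, we have $Y_k/k\le4\bar r$ and $1/k\le\bar r$. The estimate just proved then gives $r_k\le r_0((1+\vartheta_0)/2)^k$. Using $r_k\le r_0$ for the earlier indices, we obtain $\sum_kr_k\le c\,r_0(1+\mathcal S(B_0))$. Take $Y=\sup_kY_k$. ∎

## C Proofs of the Upper Bounds

### C.1 Proof of Theorem 3.1

Let $t$ be any index such that $C_i>2^{-K}C_0$ for all $i<t$. Split $\{0,\dots,t-1\}$ into at most $K$ consecutive blocks, according to the interval $(2^{-k}C_0,2^{1-k}C_0]$ that contains $C_i$.

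On a block $[a,b)$, convexity gives $g_i^\top u_i\ge C_i\ge C_a/2$. By (2) and (7), $B_a\preceq B_0+\sum_{i<a}J_i$. Summing Lemma B.2 over the block and using (7) and (8), we get
$$\frac{C_a^2}{4}\sum_{i=a}^{b-1}\frac1{\gamma_i}\le V_a+\sum_{i=a}^{b-1}u_{i+1}^\top J_iu_{i+1}\le2C_a(\Lambda_0+t\kappa_0).$$

Put $\varrho_i=\det B_i/\det B_{i+1}$. By (3) and (4),
$$\varrho_i\le\frac{\eta_i}{1-\beta}\le\frac{C_i-C_{i+1}}{\alpha(1-\beta)\gamma_i}.$$
Cauchy–Schwarz therefore gives $2\sum_{i=a}^{b-1}\sqrt{\varrho_i}\le\sqrt{\delta(\Lambda_0+t\kappa_0)}$. We sum over the blocks and use $2+\log\varrho\le2\sqrt\varrho$:
$$2t+\log\frac{\det B_0}{\det B_t}\le K\sqrt{\delta(\Lambda_0+t\kappa_0)}\le K\sqrt{\delta\Lambda_0}+\frac t2+\frac{\delta K^2\kappa_0}{2}. \tag{12}$$

The matrix $U=\sum_{i<t}y_iy_i^\top/s_i^\top y_i$ has trace at most $t\kappa_0$, and $B_t\preceq B_0+U$. Thus
$$\log\frac{\det(I+B_t)}{\det(I+B_0)}\le\log\det(I+U)\le d\log\Big(1+\frac{t\kappa_0}{d}\Big)\le d\log\kappa_0+t. \tag{13}$$
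Add (12) and (13), and use $\log\det(I+B_0^{-1})\le\mathcal S(B_0)+d\log4$. The result is
$$t+2\log\det(I+B_t^{-1})\le T_K. \tag{14}$$
Hence the first index $t_K$ with $C_{t_K}\le2^{-K}C_0$ exists and is at most $T_K$. This proves the theorem.

For later use, (13) and (14) also give
$$\mathcal S(B_{t_K})\le\mathcal S(B_0)+d\log\kappa_0+T_K\le2T_K. \tag{15}$$
∎

### C.2 Proof of Theorems 3.2 and 4.1

If $8\Delta\le\bar r^2$, put $t_0=0$. Otherwise put $K=\lceil\log_2(8\Delta/\bar r^2)\rceil$ and $t_0=t_K$. In the second case $\Delta$ is bounded below, so
$$K\le c\ell,\qquad \log(4\kappa_0)\le c\ell,\qquad \kappa_0\le c\sqrt\Delta,$$
and hence $T_K\le c\Gamma$. Using (15), in both cases
$$r_{t_0}\le\bar r,\qquad t_0+\mathcal S(B_{t_0})+r_{t_0}\le c\Gamma.$$
Apply Proposition B.4 and enlarge the constant. We obtain $Y=c\Gamma\ge2t_0$ such that
$$\frac{C_t}{C_0}\le256\,e^Y\Big(\vartheta+\sqrt{Y/t}\Big)^{2(t-t_0)}\qquad\text{for }t\ge Y. \tag{16}$$

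For Theorem 3.2, replace $\vartheta$ by $\vartheta_0$. Then (16) is at most $256e^Y\vartheta_0^{-Y}(\vartheta_0+\sqrt{Y/t})^{2t}$. For $t\ge1+Y$, the $2t$-th root of the prefactor is $1+O((1+Y)/t)$, which gives the claim.

For Theorem 4.1, we have $\vartheta=0$. When $t\ge Y$, both $e^Y$ and $(t/Y)^{t_0}$ are at most $e^t$. So (16) is at most $(256e^2Y/t)^t$.

For smaller $t$, both theorems follow from $C_t\le C_0$ when $c$ is large enough. ∎

### C.3 Proof of Proposition 4.2 and Corollary 4.3

Let $\psi(b)=b-1-\log b$. The inequality $2\log\frac{1+b}2\le b-1$ gives $\mathcal S\le\Psi$.

Next, $\omega(u)\le u^2/(2+u)$ for $u\ge0$, so $D_0^2/(4(1+D_0))\ge\Delta/8$. Consequently,
$$\min_{b>0}\Big[\psi(b)+\psi\Big(\frac b{1+D_0}\Big)\Big]=\log\Big(1+\frac{D_0^2}{4(1+D_0)}\Big)\ge\frac\ell8.$$
Summing over eigenvalues gives $d\ell\le8(\Psi(\tilde B_0)+\Psi(\bar B_0))$.

Finally, $b\le2\psi(b)+2$ gives $\Lambda_0\le2\kappa_0(\Psi(\tilde B_0)+1)$. Since $\ell\le\sqrt\Delta$,
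$$\ell\sqrt{\Lambda_0}\le\Psi(\tilde B_0)+\kappa_0\ell^2+\ell\sqrt{2\kappa_0}\le\Psi(\tilde B_0)+O\big(\sqrt\Delta(1+\ell^2)\big).$$
This proves the proposition.

In both cases of the corollary, Lemma B.1 gives $\Lambda_0\le\kappa_0$. In the first case, the eigenvalues of $\tilde B_0$ lie in $[\kappa_0^{-1},\kappa_0]$, so $\mathcal S(\tilde B_0)\le d\log(1+2\Delta)$. In the second case they are at most one, so $\mathcal S(\tilde B_0)\le-\log\det\tilde B_0$. ∎

## D Proof of the Lower Bound

Auxiliary symbols in this appendix are local to it. We fix, in order, a small $\nu$, a large $\theta$, and a small $\tau_0$, and then let $\epsilon\to0$. The positive constants $c,C$ and those in $O(\cdot)$ may depend on these fixed parameters, but not on $\epsilon$.

A *formal run* is a sequence of vectors $g_t$ and positive definite matrices $B_t$ that satisfies (2) with
$$s_t=-B_t^{-1}g_t,\qquad y_t=g_{t+1}-g_t,\qquad s_t^\top y_t>0.$$
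We construct a formal run first, and afterwards a function that produces it.

### D.1 A planar run that repeats up to a shear

Let $J=\begin{pmatrix}1&1\\0&1\end{pmatrix}$, and write $a\wedge b=\det[a\ b]$. For $(\xi,G,p)$ near $(1,2,2)$, take the gradients
$$a_0=(0,1),\qquad a_1=(\xi,G),\qquad a_2=Ja_0=(1,1).$$

For fixed $a\ne0$, the map $F\mapsto(F^{-1}a,\det F)$ is a diffeomorphism from the positive definite $2\times2$ matrices onto $\{(b,D):a^\top b>0,\ D>0\}$. We may therefore define $F_0$ by
$$-F_0^{-1}a_0=\nu(p,-1),\qquad \det F_0=1/\nu.$$
Let $F_1,F_2$ be the next two matrices of the formal run, and put
$$b_i=-F_i^{-1}a_i,\qquad \gamma_i=-a_i^\top b_i,\qquad \delta_i=(a_{i+1}-a_i)^\top b_i.$$
Then $\gamma_0=\nu$ and $\delta_0=\nu r$, where $r=p\xi-G+1$.

**Lemma D.1.** For small $\nu>0$, the equation $F_2=JF_0J^\top$ has a solution $(\xi,G,p)$ at which its Jacobian is invertible. As $\nu\to0$, we have $(\xi,G,p)\to(1,2,2)$, $b_1\to(1,-1)$, and $r,\gamma_1,\delta_1\to1$.

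*Proof.* The secant equation $F_{i+1}b_i=a_{i+1}-a_i$ implies
$$(a_{i+1}-a_i)^\top b_{i+1}=-a_{i+1}^\top b_i,\qquad \det F_{i+1}\,(b_i\wedge b_{i+1})=a_i\wedge a_{i+1}. \tag{17}$$
These two linear equations determine $b_{i+1}$ when $\delta_i\neq0$. Since $\det F_1=r/\nu$, they give
$$b_1=\frac{1-r}{r}\,b_0+\frac{\xi}{r^2}(G-1,-\xi).$$
In particular, $b_1,\gamma_1,\delta_1$ are smooth at $\nu=0$.

By the diffeomorphism above, $F_2=JF_0J^\top$ means that $\nu\det F_2=1$ and $b_2=J^{-\top}b_0=\nu(p,-1-p)$. By (4) and (17), these conditions are the vanishing of
$$\begin{aligned}
E_1&=r\delta_1/\gamma_1-1,\\
E_2&=a_2^\top b_1+\nu(a_2-a_1)^\top(p,-1-p),\\
E_3&=(r\delta_1/\gamma_1)\,b_1\wedge(p,-1-p)-a_1\wedge a_2.
\end{aligned}$$
For $\nu>0$, these changes of equations are invertible, so they preserve the rank of the Jacobian at a root.

The functions $E_i$ are smooth at $\nu=0$. There they have a triangular form:

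- $E_2=\xi(G-1-\xi)/r^2$.
- On $E_2=0$, we have $E_1=r-1$.
- On $E_1=E_2=0$, we have $E_3=1-\xi^2$.

Since $(G-1-\xi,\ r,\ \xi)$ are local coordinates, $(1,2,2)$ is a nondegenerate root. The implicit function theorem completes the proof. ∎

### D.2 Lifting the run to a spiral in four dimensions

Define
$$Z=\begin{pmatrix}0&1&0&0\\-1&0&0&0\\0&-3&0&2\\0&0&-2&0\end{pmatrix},\qquad N=\tfrac14Z^2+\zeta Z^3,\qquad A=e^{\epsilon Z+\epsilon^2N},\qquad \lambda=e^{-\theta\epsilon^2},$$
where $\zeta$ is to be chosen. The eigenvalues of $Z$ are $\pm\mathrm i,\pm2\mathrm i$, so $e^{2\pi Z}=I$. For $v=(0,1,0,\frac32)$, we have $Zv=e_1$, $Z^2v=-e_2$, $Nv=(-\zeta,-\frac14,3\zeta,0)$, and
$$e^{\psi Z}v=\big(\sin\psi,\ \cos\psi,\ (1-\cos\psi)\sin\psi,\ \tfrac32-(1-\cos\psi)^2\big). \tag{18}$$

With $P=\operatorname{diag}(\epsilon,1,1,1)$, introduce scaled variables by
$$g_t=P\hat g_t,\qquad s_t=\epsilon^2P^{-1}\hat s_t,\qquad B_t=\epsilon^{-2}P\hat B_tP.$$
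This scaling preserves formal runs. Write $(G_0,G_1)=(1,G)$.

**Lemma D.2.** Fix a small $\nu>0$ and any $\theta>0$. For small $\epsilon>0$, there are $\zeta$, an infinite formal run, and points with $x_{t+1}=x_t+s_t$, such that
$$x_{t+2}=Ax_t,\qquad g_{t+2}=\lambda A^{-\top}g_t,\qquad g_0^\top Nx_0=g_1^\top Nx_0=:-\phi,\qquad cI\preceq B_0\preceq C\epsilon^{-3}I.$$
For $i=0,1$, the quantities $\zeta,\phi,x_i,\hat g_i,\hat s_i$ extend smoothly to $\epsilon=0$. Their values there do not depend on $\theta$, and they have the form
$$\hat g_i=(a_i,w_i/2,0),\qquad \hat s_i=(b_i,0,0),\qquad x_i=\sigma v,\qquad \phi=\phi_0.$$
As $\nu\to0$, we have $(w_0,w_1,\sigma,\phi_0)\to(-1,0,1,\frac12)$.

*Proof.* We look for
$$\hat B_0=\begin{pmatrix}F_0&X\\X^\top&W/\epsilon\end{pmatrix},\qquad \hat g_i=(a_i,h_i)\quad(i=0,1),\qquad \hat g_2=\lambda T\hat g_0,$$
where $T=P^{-1}A^{-\top}P$, $W\succ0$, and $h_i\in\mathbb R^2$. Set $x_0=(A-I)^{-1}(s_0+s_1)$. The equations to solve are
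$$\hat B_2-\hat B_0=\lambda T\hat B_0T^\top-\hat B_0,\qquad (g_1-g_0)^\top Nx_0=0. \tag{19}$$
The unknowns are $(\xi,G,p)$, $h_0$, $h_1$, $W$, $\zeta$, and $X$.

*The limit $\epsilon=0$.* Expanding $T=\exp(-P^{-1}(\epsilon Z^\top+\epsilon^2N^\top)P)$ gives
$$T=\begin{pmatrix}J+O(\epsilon)&\epsilon K+O(\epsilon^2)\\0&I+\epsilon\Omega+O(\epsilon^2)\end{pmatrix},\qquad \Omega=\begin{pmatrix}0&2\\-2&0\end{pmatrix},$$
where the second row of $K=K(\zeta)$ is $(3,0)$. The right side of the matrix equation in (19) therefore extends smoothly to $\epsilon=0$, with the symmetric value
$$\begin{pmatrix}JF_0J^\top-F_0&(J-I)X+KW\\ *&\Omega W-W\Omega\end{pmatrix}.$$

By block inversion, $\hat B_i^{-1}$ is smooth at $\epsilon=0$ with value $\operatorname{diag}(F_i^{-1},0)$, for $i=0,1$. So the left side is smooth as well. At $\epsilon=0$, its upper left block is $F_2-F_0$. Its restriction to coordinates $2,3,4$ is $\sum_{i,j}\Sigma_{ij}(G_i,h_i)(G_j,h_j)^\top$, where
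$$\Sigma=\Big(\frac1{\delta_0}+\frac1{\delta_1}\Big)\begin{pmatrix}1&-1\\-1&1\end{pmatrix}-\operatorname{diag}\Big(\frac1{\gamma_0},\frac1{\gamma_1}\Big).$$

Finally, $(A-I)/\epsilon\to Z$. Hence $x_0$ is smooth with limit $\sigma v$, where $\sigma$ is the first coordinate of $b_0+b_1$.

*Solving the limit system.* This system does not involve $\theta$. We solve it in four stages.

(i) The upper left block is solved for $(\xi,G,p)$ by Lemma D.1.

(ii) The $(2,2)$ entry of that block says that $(G_0,G_1)$ is a null vector of the quadratic form $\Sigma$. As $\nu\to0$,
$$\nu\Sigma\to\begin{pmatrix}0&-1\\-1&1\end{pmatrix}.$$
So there is a second null vector $(w_0,w_1)\to(-1,0)$, and $\mu=\sum_{i,j}\Sigma_{ij}w_iG_j$ is positive.

Substitute $h_i=G_i\mathbf p+w_i\mathbf q$. The second row of the upper right block and the lower right block become
$$\mu\mathbf q=3We_1,\qquad \mu(\mathbf p\mathbf q^\top+\mathbf q\mathbf p^\top)=\Omega W-W\Omega.$$
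A solution is $\mathbf p=0$, $\mathbf q=e_1/2$, $W=\mu I/6$.

The derivative at this solution is surjective. Varying $\mathbf q$ changes only the first equation, and changes it arbitrarily. In the second equation, varying $W$ produces every traceless symmetric matrix, and varying $\mathbf p$ along $e_1$ changes the trace.

(iii) The scalar equation in (19) becomes $(G-1)/4=3\zeta(w_1-w_0)/2$. It has a simple root $\zeta$, which tends to $1/6$ as $\nu\to0$. Then $\phi_0=\sigma(G/4-3\zeta w_1/2)\to1/2$.

(iv) The first row of $(J-I)X$ is the second row of $X$. We choose this row to solve the remaining equations.

No stage involves the unknowns of a later stage. The full derivative is therefore block triangular with surjective diagonal blocks, so it is surjective. The implicit function theorem gives a solution of (19) that is smooth in $\epsilon$.

For small $\epsilon>0$, we have $s_i^\top y_i>0$ and $cI\preceq\hat B_0\preceq C\epsilon^{-1}I$. This gives the bounds on $B_0$. The update (2) is covariant under
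$$(g,B,s)\mapsto(\lambda A^{-\top}g,\ \lambda A^{-\top}BA^{-1},\ As).$$
By (19), the first two steps therefore extend to an infinite self-similar run. The choice of $x_0$ gives $x_{t+2}=Ax_t$. ∎

### D.3 Convexity of the data

Assign the values
$$f_{2k+i}=\lambda^k\Big(\frac\phi\theta+\frac i2\,g_0^\top s_0\Big)\qquad(i=0,1),$$
and put $D(t,u)=f_u-f_t-g_t^\top(x_u-x_t)$.

**Lemma D.3.** One can fix $\nu,\theta,\tau_0$ so that the following holds for small $\epsilon$. Let $n=\lfloor\tau_0\epsilon^{-2}\rfloor$. For distinct indices $t,u\le2n$:

- (a) $\|x_t\|,\|g_t\|\le C$ and $\|x_t-x_u\|\ge c\epsilon$.
- (b) $D(t,u)\ge c\|x_t-x_u\|^2$. If $|t-u|=1$, then $D(t,u)\le C\epsilon^2$.
- (c) If $t$ and $u$ have the same parity, then $\|g_t-g_u\|\le C\|x_t-x_u\|$.
- (d) $c\epsilon^2\le f_t-f_{t+1}\le C\epsilon^2$, and the data satisfy (3).

*Proof.* By self-similarity, it suffices to check (d) for $t=0,1$. As $\epsilon\to0$, the two ratios $(f_t-f_{t+1})/(-g_t^\top s_t)$ tend to $1/2$ and $(\phi_0-\nu/2)/\gamma_1$. The ratios $g_{t+1}^\top s_t/g_t^\top s_t$ tend to $1-\delta_t/\gamma_t$. For small $\nu$, the former exceed $\alpha$ and the latter are below $\beta$. Also $-g_t^\top s_t/\epsilon^2\to\gamma_t$. This proves (d).

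*Reduction to two variables.* Write $t=2k+i$ and $u=2(k+m)+j$, with $i,j\in\{0,1\}$. Put $\tau=m\epsilon^2$, and choose $\psi\in[-\pi,\pi]$ congruent to $m\epsilon$ modulo $2\pi$. Then $|\tau|\le\tau_0$ and $D(t,u)=\lambda^k\Phi_{ij}(\psi,\tau)$, where
$$\Phi_{ij}(\psi,\tau)=e^{-\theta\tau}f_j-f_i-g_i^\top\big(e^{\psi Z+\tau N}x_j-x_i\big).$$
We claim that
$$\Phi_{ij}(\psi,\tau)\ge c(\epsilon^2+\psi^2+\tau^2). \tag{20}$$

At the origin,
$$\begin{aligned}
\Phi_{ij}&=(j-i)(g_0/2-g_i)^\top s_0,\\
\partial_\psi\Phi_{ij}&=-\epsilon^{-1}g_i^\top(s_j+s_{j+1})+\epsilon\, g_i^\top(N+Z^2/2)x_j+O(\epsilon^2),\\
\partial_\tau\Phi_{ij}&=-j\big(\tfrac\theta2g_0^\top s_0+g_i^\top Ns_0\big).
\end{aligned}$$
The second line uses $(A-I)x_j=s_j+s_{j+1}$, and the third uses $g_i^\top Nx_0=-\phi$. After division by $\epsilon^2$, $\epsilon$, and $\epsilon$ respectively, all three have limits that do not depend on $\theta$.

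The second derivatives at the origin also converge. We have $\partial_\psi^2\Phi_{ij}\to\sigma G_i>0$. The only dependence of these limits on $\theta$ is an additive term $\theta\phi_0$ in $\partial_\tau^2\Phi_{ij}$. With $(\psi,\tau)=\epsilon(\rho_1,\rho_2)$, Taylor's theorem gives
$$\epsilon^{-2}\Phi_{ij}=\Pi_{ij}(\rho_1,\rho_2)+\tfrac12\theta\phi_0\rho_2^2+O(\epsilon+|\psi|+|\tau|)\,(1+\rho_1^2+\rho_2^2). \tag{21}$$
Here $\Pi_{ij}$ is a quadratic polynomial that does not depend on $\theta$, and its $\rho_1^2$ coefficient is positive.

To identify $\Pi_{ij}(\cdot,0)$, fix $m\ge1$ and let $\epsilon\to0$ in $\epsilon^{-2}D(i,2m+j)$. With $b_{l+2}=J^{-\top}b_l$, this gives
$$\Pi_{ij}(m,0)=-m\phi_0-(j-i)\frac\nu2-a_i^\top\sum_{l=i}^{2m+j-1}b_l.$$
As $\nu\to0$, the sum tends to $(m,-m(m+1)/2)$. The coefficients of $\Pi_{ij}(m,0)$ thus tend to those of $m^2/2$ if $i=0$, and of $m^2-m/2$ if $i=1$.

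Fix $\nu$ so small that $\Pi_{ij}(m,0)\ge m^2/4$ for every nonzero integer $m$. For $m=0$, we have $\Pi_{01}(0,0)=\nu/2$ and $\Pi_{10}(0,0)=\nu(r-\frac12)>0$. Next fix $\theta$ so large that
$$\Pi_{ij}(\rho_1,\rho_2)+\tfrac12\theta\phi_0\rho_2^2\ge c(1+\rho_1^2+\rho_2^2)\qquad\text{whenever }|\rho_2|\ge\pi. \tag{22}$$

*Proof of (20).* Choose a small $\psi_0>0$, and then a smaller $\tau_0$. There are three cases.

- If $|\psi|\le\psi_0$ and $|m\epsilon|<\pi$, then $(\rho_1,\rho_2)=(m,\psi)$. Use (21) and the bound $\Pi_{ij}(m,0)\ge c(1+m^2)$, which holds because $t\ne u$.
- If $|\psi|\le\psi_0$ and $|m\epsilon|\ge\pi$, then $|\rho_2|\ge\pi$. Use (21) and (22).
- If $|\psi|>\psi_0$, then (18) gives
$$\Phi_{ij}=\sigma(1-\cos\psi)\big(G_i-\tfrac12w_i\sin\psi\big)+O(\epsilon+|\tau|)\ge c.$$

*Proof of (b) and (c).* The powers $A^{\pm k}$ and $\lambda^{\pm k}$ are bounded for $k\le n$. Hence the points and gradients are bounded, and $\|x_t-x_u\|\le C(\epsilon+|\psi|+|\tau|)$. So (20) gives the lower bound in (b). The upper bound follows from $D(t,t+1)+D(t+1,t)=s_t^\top y_t=O(\epsilon^2)$.

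For indices of equal parity, $\|g_t-g_u\|\le C(|\psi|+|\tau|)$. By (20),
$$\|g_t-g_u\|^2\le C\big(D(t,u)+D(u,t)\big)=C(g_t-g_u)^\top(x_t-x_u),$$
which proves (c).

*Separation.* On the first two coordinates, $A$ rotates by the angle $\epsilon-\zeta\epsilon^2$ and contracts by the factor $e^{-\epsilon^2/4}$. The projections of $x_0$ and $x_1$ have radii $\sigma+O(\epsilon)$ that differ by $O(\epsilon^2)$. Their angles differ by $\epsilon\nu p/\sigma+O(\epsilon^2)$, where $0<\nu p/\sigma<1/2$.

If $|m|\le1/\epsilon$, the projections of $x_t$ and $x_u$ therefore differ in angle by at least $c\epsilon$. Otherwise they differ in radius by at least $c\epsilon$. This completes (a). ∎

### D.4 A strongly self-concordant interpolant

**Lemma D.4.** There is $f\in C^\infty(\mathbb R^4)$ with $f(x_t)=f_t$ and $\nabla f(x_t)=g_t$ for $t\le n$. It satisfies (5) with $M=C\epsilon^{-2}\log(1/\epsilon)$, and
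$$cI\preceq\nabla^2f\preceq C\epsilon^{-2}I,\qquad \nabla^2f(x_*)\succeq\frac{c\,\epsilon^{-2}}{\log(1/\epsilon)}I.$$

*Proof.*

*Step 1: one convex function for each parity.* This step adapts the smooth convex interpolation of [THG17]. For a small constant $\mu>0$, put
$$v_t=g_t-\mu x_t,\qquad l_t(x)=f_t-\tfrac\mu2\|x_t\|^2+v_t^\top(x-x_t).$$
By Lemma D.3(b), $l_u(x_u)-l_t(x_u)\ge c\|x_t-x_u\|^2$. For $i=0,1$ and a large constant $L$, define
$$\varphi_i(x)=\max_p\Big\{\sum_tp_tl_t(x)+\frac1{2L}\Big(\sum_tp_t\|v_t\|^2-\Big\|\sum_tp_tv_t\Big\|^2\Big)\Big\}.$$
Here $p$ ranges over probability vectors on the indices $t\le2n$ of parity $i$. This function is the conjugate of a $1/L$-strongly convex function with bounded domain. So it is convex, and its gradient is bounded and $L$-Lipschitz. Also $\varphi_i\ge l_t$ for every $t$ of parity $i$.

Fix $u\le2n$, and let $x_{t'}$ be a point of parity $i$ nearest to $x_u$. By (c), the variance in the definition is at most
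$$\sum_tp_t\|v_t-v_{t'}\|^2\le C\sum_tp_t\|x_t-x_u\|^2.$$
Take $L$ large and $c'$ small. By (a), on the ball of radius $2c'\epsilon^2$ about $x_u$, the maximand is at most $l_u(x)-c\epsilon^2\sum_{t\ne u}p_t$. On this ball, therefore, $\varphi_i=l_u$ if $u$ has parity $i$, and $\varphi_i\le l_u-c\epsilon^2$ otherwise.

Mollify $\varphi_i$ with a symmetric kernel of radius $c'\epsilon^2$, keeping the same name. All these properties persist, the last two on balls of half the radius. Moreover,
$$\|\nabla\varphi_i\|\le C,\qquad\|\nabla^2\varphi_i\|\le C,\qquad\|\nabla^3\varphi_i\|\le C\epsilon^{-2}. \tag{23}$$

*Step 2: a smoothed maximum.* Let $q=(\varphi_0-\varphi_1)/2$. Near each data point, $|q|\ge c\epsilon^2$. Comparing with an adjacent index and using (b) also gives $|q(x_u)|\le C\epsilon^2$.

Let $h_1$ be the absolute value, mollified at a small multiple of $\epsilon^2$. The function
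$$\varphi=\tfrac12(\varphi_0+\varphi_1)+h_1(q)$$
is convex because $|h_1'|\le1$ and $h_1''\ge0$. It equals $l_u$ near each $x_u$.

*Step 3: slowly decaying curvature.* Condition (5) does not allow the curvature across the ridge $q=0$ to decay quickly. We add a tail that leaves the data unchanged. Define $h_2\ge0$ by
$$h_2(0)=h_2'(0)=0,\qquad h_2''(z)=\frac{1}{\log(1/\epsilon)\sqrt{\epsilon^4+z^2}\sqrt{1+z^2}}.$$
Both $h=h_1$ and $h=h_2$ satisfy
$$|h'(z)|\le C,\qquad 0\le h''(z)\le\frac C{\epsilon^2+|z|},\qquad |h'''(z)|\le\frac{C\epsilon^{-2}}{\epsilon^2+|z|}. \tag{24}$$

Let $\chi$ be a fixed smooth cutoff that equals one near the origin and has sufficiently small support. Put
$$q_0(x)=q(x)-\sum_{u\le2n}q(x_u)\,\chi\big((x-x_u)/\epsilon\big).$$
The supports are disjoint by (a). Hence $q_0$ vanishes at all data points and satisfies the bounds (23). Also,
$$|q-q_0|\le C\epsilon^2,\qquad\|\nabla q-\nabla q_0\|\le C\epsilon. \tag{25}$$
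For a small constant $\eta>0$, the function
$$f^\circ=\tfrac\mu2\|x\|^2+\varphi+\eta h_2(q_0)$$
is strongly convex and interpolates all the data. Let $x_*$ be its minimizer.

For $t\le n$, convexity and (d) give
$$C\|x_t-x_*\|\ge f_t-f^\circ(x_*)\ge f_n-f_{2n}\ge c,$$
with constants independent of $\eta$ and $\chi$. So the functions
$$q_k(x)=(x-x_*)_k\,\chi(x-x_*),\qquad k=1,\dots,4,$$
vanish at these points and at $x_*$. They also satisfy (23). Set
$$f=f^\circ+\eta\sum_{k=1}^4h_2(q_k).$$
This function interpolates the data for $t\le n$, and $x_*$ is still its minimizer. For small $\eta$,
$$\nabla^2f\succeq\frac\mu2I+\eta\sum_{k=0}^4h_2''(q_k)\nabla q_k\nabla q_k^\top. \tag{26}$$
In particular, $\nabla^2f(x_*)\succeq\eta h_2''(0)I$, which is the required bound at $x_*$.

*Step 4: verification of (5).* Define
$$\mathcal K(x)=I+\sum_{k=0}^4\frac{\nabla q_k(x)\nabla q_k(x)^\top}{\epsilon^2+|q_k(x)|}.$$
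The chain rule and (23)–(26) give, for every unit vector $w$,
$$\frac{c\,\mathcal K}{\log(1/\epsilon)}\preceq\nabla^2f\preceq C\mathcal K\preceq C\epsilon^{-2}I,\qquad \nabla^3f[w]\preceq C\epsilon^{-2}\mathcal K. \tag{27}$$
For the last bound, the terms containing $h'''$ are controlled by (24) and (25). Every other term has norm $O(\epsilon^{-2})$.

Let $\rho=\|x'-x\|$. By (23),
$$\epsilon^2+|q_k(x)|\le(1+C\rho/\epsilon^2)\big(\epsilon^2+|q_k(x')|\big),$$
$$\|\nabla q_k(x')-\nabla q_k(x)\|^2\le C\min\{1,\rho^2\}\le C\rho.$$
Together these imply
$$\mathcal K(x')\preceq C(1+\rho/\epsilon^2)\,\mathcal K(x). \tag{28}$$

If $\rho\ge\epsilon^2$, combine (28) with the Hessian bounds in (27). If $\rho<\epsilon^2$, integrate the third-derivative bound along $[x,x']$, again using (28). In both cases,
$$\nabla^2f(x')-\nabla^2f(x)\preceq C\epsilon^{-2}\log(1/\epsilon)\,\rho\,\nabla^2f(x).$$
By (26), $\rho\le\sqrt{2/\mu}\,\|x'-x\|_z$ for every $z$. This proves (5). ∎

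### D.5 Proof of Theorem 5.1

Run BFGS on the function of Lemma D.4 from $(x_0,B_0)$. By induction and Lemma D.3(d), it accepts unit steps and follows the formal run up to time $n$.

Strong convexity and $\|g_0\|\le C$ give $C_0\le C$. On the other hand, $C_0\ge f_0-f_n\ge c$. Each step lowers $f$ by at most $C\epsilon^2$. Hence $C_t\ge C_0/2$ for all $t\le c\epsilon^{-2}$.

Given a large $\Delta$, choose a small $\epsilon$ with $\Delta=C'\epsilon^{-4}\log^2(1/\epsilon)$, where $C'$ is a large constant. Then $M=\sqrt{\Delta/C_0}$ is at least the parameter in Lemma D.4, so (5) holds with this $M$. Moreover, $\epsilon^{-2}\asymp\sqrt\Delta/\log\Delta$. This proves part 2.

By Lemmas D.2 and D.4, the eigenvalues of $\tilde B_0$ lie in $[c\epsilon^2,\ C\epsilon^{-1}\log(1/\epsilon)]$, and $\Lambda_0\le C\epsilon^{-3}$. Also $\Psi(\bar B_0)\le\Psi(\tilde B_0)+4\log(1+D_0)$. Therefore
$$\Psi(\tilde B_0)+\Psi(\bar B_0)+\sqrt{\Lambda_0}=O(\epsilon^{-3/2})=o(\Delta^{3/8}),$$
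which proves part 1. ∎
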